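\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\post}{\mathbb{E}^{\mathrm{post}}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\O}{\ensuremath{{\cal O}}}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}

\begin{document}

\noindent THE REMAINDER OF THE BRESLOW ESTIMATOR AND SECOND-ORDER EFFICIENCY IN THE COX MODEL
\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

The Breslow estimator and the maximum partial likelihood estimator are averages of independent random variables up to a remainder of order $n^{-1}$. We show that no other estimator with the same linear term has a smaller remainder, once the bias is removed. The limiting variance of this remainder is the $n^{-2}$ term of an information bound for the Cox model. The bound applies to all estimators with bias $o(n^{-1})$, extends to smooth, symmetric, strongly convex losses, and is attained by the jackknife. For the regression parameter, under censoring independent of the covariates, it stays the same however many derivatives the baseline hazard is known to have.
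\vskip 4mm

\noindent 1. INTRODUCTION

In the proportional hazards model of Cox (1972), the regression parameter is usually estimated by the maximizer $\hb$ of the partial likelihood, and the baseline cumulative hazard by the Breslow estimator $\Lambda_n$. Both are asymptotically normal (Tsiatis, 1981) and have the smallest possible asymptotic variance (Efron, 1977; Oakes, 1977; Begun et al., 1983). Lopuha\"a and Nane (2013) wrote $\Lambda_n-\Lambda_0$ as an average of independent variables, a term linear in $\hb-\beta_0$, and a remainder that is $\O_p(n^{-1}a_n^{-1})$ for every $a_n\to0$, which amounts to $\O_p(n^{-1})$. Other refinements of the normal limit include Edgeworth expansions (Gu, 1992), higher-order $P$-values (Pierce and Bellio, 2015), and moment bounds (Durot and Musta, 2019). These results describe the two estimators, but do not compare them with other efficient estimators. All efficient estimators have the same linear term, so such a comparison must be a comparison of remainders.

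In parametric models this is the subject of second-order efficiency, also called third-order efficiency. The maximum likelihood estimator is known to be best among estimators with the same bias (Rao, 1961; Ghosh and Subramanyam, 1974; Efron, 1975; Pfanzagl and Wefelmeyer, 1978; Bickel et al., 1985), and its bias may be removed by the jackknife (Akahira, 1983). Less is available for semiparametric models. Newey and Smith (2004) showed that empirical likelihood has the smallest higher-order variance in a class of estimators for moment restriction models. Hahn et al. (2024) showed that all asymptotically linear bias corrections of a given efficient estimator lead to the same higher-order variance. Dalalyan et al. (2006) found the second-order minimax risk in a shift model, where its rate depends on the smoothness of the nuisance function. We have found no second-order optimality result for the Cox and Breslow estimators.

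In this paper we ask whether the remainder of order $n^{-1}$ is a defect of these estimators or is forced by the model. It is forced, and so is its size. Let $\kappa$ be a smooth vector-valued function of the regression parameter and of finitely many values of the baseline cumulative hazard. We give an explicit matrix $\Gamma$, the limiting covariance of $n$ times the remainder of the plug-in estimator, and prove that no estimator has a smaller remainder throughout any open set of parameters. It follows from the same argument that, with $\Sigma$ the usual information bound,
\[
\frac{\Sigma}{n}+\frac{\Gamma}{n^2}
\]
is a lower bound, in the same sense, for the mean squared error of estimators with bias $o(n^{-1})$. The jackknifed plug-in estimator attains it, and is also optimal to this order for a class of non-quadratic losses. The competing estimators need not be regular or have any expansion, and they may use the true distribution of the censoring time and the covariates. If these two are independent, then knowing that the baseline hazard is smooth does not lower the bound for the regression parameter. Thus an estimator with bias $o(n^{-1})$ that exploits smoothness cannot save even one observation, asymptotically, over a neighborhood.

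As in Ghosh and Subramanyam (1974) and Bickel et al. (1985), the lower bounds come from a Bayes argument, and as in the van Trees inequality (Gill and Levit, 1995), we integrate by parts against the prior. At second order, the prior has to permit this along the least favorable directions at every point of its support, and these directions move in an infinite-dimensional space. We let the log baseline hazard be a time-changed Brownian motion. The least favorable directions of the Cox model are then combinations of adapted processes, so that the method of Bismut (1981) applies. The prior is analogous to Shavgulidze's quasi-invariant measures on groups of diffeomorphisms; see Bogachev (2010).

Section 2 fixes the model and defines $\Gamma$. The expansion of the remainder is derived in Section 3, and the lower bounds are proved in Section 4.
\vskip 3mm

\noindent 2. BACKGROUND, NOTATION, AND ASSUMPTIONS

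We observe $n$ independent copies $O_i$ of $O=(T,\Delta,Z)$, where $T=\min(X,C)$, $\Delta=\{X\le C\}$, and braces denote indicators. Given the covariate $Z\in\R^p$, the survival time $X$ is independent of the censoring time $C$ and has hazard $\lambda(u)\e^{\beta'Z}$. We fix the law of $(C,Z)$ and a reference hazard $\lambda_0$ with integral $\Lambda_0$. The following conditions are in force throughout.
\begin{description}
\item (B1) For some $\tau<\infty$ we have $C\le\tau$, $\mathbb{P}(C=\tau)>0$ and $0<\Lambda_0(\tau)<\infty$. The law of $Z$ given $C=\tau$ is not concentrated on an affine hyperplane.
\item (B2) $\E\,\e^{s|Z|}<\infty$ for all $s>0$.
\end{description}
They are stronger than the conditions of Lopuha\"a and Nane (2013), since we need expansions of moments, but they allow unbounded covariates such as Gaussian ones.

The parameter is $\theta=(\beta,h)$, where $\lambda=\e^h\lambda_0$ and $\Lambda(x)=\int_0^x\lambda(u)\dd u$. It ranges over the Banach space $\Theta=\R^p\times\mathbb{B}$, where $\mathbb{B}$ is the space of bounded Borel functions on $[0,\tau]$ with the supremum norm. We write $P=P_\theta$ for the law of $O$ and $P_n$ for the empirical measure, and usually suppress $\theta$. Time integrals without limits are over $[0,\tau]$. With respect to a fixed measure, $P$ has density
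\[
p_\theta(O)=\exp\big(\Delta(\beta'Z+h(T))-\e^{\beta'Z}\Lambda(T)\big).
\]
Put $Y(u)=\{T\ge u\}$, $N(u)=\Delta\{T\le u\}$ and $M(u)=N(u)-\int_0^uY\e^{\beta'Z}\dd\Lambda$. We identify $g=(g^{(1)},g^{(2)})\in\Theta$ with the function $g(u,z)=z'g^{(1)}+g^{(2)}(u)$, and write $\partial_g$ for the derivative in the direction $g$. The score in this direction is $Sg=\partial_g\log p_\theta=\int g(u,Z)\dd M(u)$. Since $M$ is a martingale given $Z$, we have $\E[Sg\mid Z]=0$ and $P[Sg\,S\tilde g]=\int P[g\tilde gY\e^{\beta'Z}]\dd\Lambda$. Define
\begin{gather*}
\Phi(u)=P[Y(u)\e^{\beta'Z}],\qquad \bar z(u)=\frac{P[ZY(u)\e^{\beta'Z}]}{\Phi(u)},\qquad A(x)=\int_0^x\bar z\dd\Lambda,\\
I=\int P\big[(Z-\bar z)(Z-\bar z)'Y\e^{\beta'Z}\big]\dd\Lambda,\qquad \zeta=I^{-1}\int(Z-\bar z)\dd M,\\
\xi(x)=\int_0^x\frac{\mathrm{d}M}{\Phi},\qquad \chi(x)=\xi(x)-A(x)'\zeta .
\end{gather*}
Restricting the expectations to the event $C=\tau$ shows that $\Phi$ and the eigenvalues of $I$ are bounded away from zero on bounded subsets of $\Theta$.

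Let $H_n=P_nN$, $H=PN$ and $\Phi_n(\gamma,u)=P_n[Y(u)\e^{\gamma'Z}]$, so that $\mathrm{d}H=\Phi\dd\Lambda$. The estimator $\hb$ maximizes the concave function $P_n[\Delta\gamma'Z]-\int\log\Phi_n(\gamma,u)\dd H_n(u)$, and
\[
\Lambda_n(x)=\int_0^x\frac{\mathrm{d}H_n(u)}{\Phi_n(\hb,u)}.
\]
The representation of Lopuha\"a and Nane (2013) reads $\Lambda_n(x)-\Lambda(x)=P_n\xi(x)-(\hb-\beta)'A(x)+\O_p(n^{-1})$, where the sign is the one given by the Taylor expansion in their proof. Since $\zeta$ is the influence function of $\hb$, that of $\Lambda_n(x)$ is $\chi(x)$.

Fix $x_1,\ldots,x_q\le\tau$ with $0<\Lambda_0(x_1)<\cdots<\Lambda_0(x_q)$ and an infinitely differentiable $\varphi:\R^{p+q}\to\R^d$. The quantity to be estimated is
\[
\kappa(\theta)=\varphi\big(\beta,\Lambda(x_1),\ldots,\Lambda(x_q)\big).
\]
Examples are $\beta$, $\Lambda(x)$ and the survival probability $\exp(-\e^{\beta'z}\Lambda(x))$. Let $\hat\kappa_n$ be the plug-in estimator based on $\hb$ and $\Lambda_n$. So that it has moments, we set it equal to zero if its norm exceeds $n$ or if there is no unique maximizer $\hb$. Its jackknifed version is
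\[
\kappa_n^J=n\hat\kappa_n-\frac{n-1}{n}\sum_{i=1}^n\hat\kappa_{n-1}^{(i)},
\]
where $\hat\kappa_{n-1}^{(i)}$ is computed without $O_i$. Let $\dot\varphi$ and $\ddot\varphi$ be the derivatives of $\varphi$ at the true value, and put
\[
J=(\zeta',\chi(x_1),\ldots,\chi(x_q))',\qquad \psi=\dot\varphi J,\qquad \Sigma=P[\psi\psi'].
\]
The \emph{remainder} of an estimator $\tilde\kappa_n$ is $\tilde R_n=\tilde\kappa_n-\kappa-P_n\psi$. Those of $\hat\kappa_n$ and $\kappa_n^J$ are denoted by $\hat R_n$ and $R_n^J$.

The next definitions are made for one coordinate of $\varphi$ at a time. Write its gradient as $(a',c_1,\ldots,c_q)$, let $c(u)=\sum_ic_i\{u\le x_i\}$, and put
\begin{equation}\label{k}
k(u,z)=\frac{c(u)}{\Phi(u)}+(z-\bar z(u))'I^{-1}\Big(a-\sum_ic_iA(x_i)\Big),\qquad v(u)=k(u,Z)Y(u)\e^{\beta'Z}.
\end{equation}
Then $k\in\Theta$ is the least favorable direction, and direct calculation gives
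\begin{equation}\label{v}
\psi=Sk,\qquad Pv(u)=c(u),\qquad \int P[Zv]\dd\Lambda=a,\qquad P[\psi\,Sg]=\partial_g\kappa .
\end{equation}
With subscripts indicating evaluation at $O_1$ or $O_2$, let
\begin{equation}\label{K}
\begin{split}
K^\circ(O_1,O_2)={}&\tfrac12J_1'\ddot\varphi J_2-\int(v_2-Pv)\dd\chi_1-\zeta_1'\int(Z_2v_2-P[Zv])\dd\Lambda\\
&-\zeta_1'\int P[Zv]\dd\chi_2-\tfrac12\zeta_1'\Big(\int P[ZZ'v]\dd\Lambda\Big)\zeta_2 .
\end{split}
\end{equation}
This kernel is \emph{canonical}, that is, it has mean zero in each argument. The lower bounds rest on a second property, which can be read off from \eqref{K}:
\begin{equation}\label{key}
\text{for each fixed $O_2$, the function $K^\circ(\cdot,O_2)$ is a score $Sg$ with $g\in\Theta$.}
\end{equation}
Collect the $d$ coordinates into a vector, let $K(O_1,O_2)=\frac12(K^\circ(O_1,O_2)+K^\circ(O_2,O_1))$, and define
\[
b=P[K(O,O)],\qquad W_n=\frac1{n-1}\sum_{i\ne j}K(O_i,O_j),\qquad \Gamma=2P^{\otimes2}[KK'].
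\]

A function $f_\theta(O_1,\ldots,O_m)$, which may depend on a time argument but not on $n$, is called \emph{moderate} if, on each bounded subset of $\Theta$, it is bounded by $s\exp(s\sum_i|Z_i|)$ for some $s$. If $f_\theta$ is moderate and pointwise continuous in $\theta$, then $P_\theta^{\otimes m}f_\theta$ is continuous, by Scheff\'e's lemma and (B2). This applies to products of scores, $\psi$ and $K^\circ$. In particular, $\Gamma$ is continuous.

Let $\mathcal S$ be the algebra of Fr\'echet differentiable real functions on $\Theta$ that are bounded on bounded sets, together with their derivatives. It contains $p_\theta(O)$ for fixed $O$. It contains $P_\theta f$ for bounded $f$, because the first two derivatives of $\log p_\theta$ are moderate. By (B2), the functions
\begin{equation}\label{Phi}
P[Z^{\otimes j}Y(u)\e^{\beta'Z}]=\E\big[Z^{\otimes j}\{C\ge u\}\exp\big(\beta'Z-\e^{\beta'Z}\Lambda(u)\big)\big]
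\end{equation}
have two derivatives in $\theta$ that are bounded on bounded sets, uniformly in $u$. Hence $\mathcal S$ contains the entries of $\kappa$, $\dot\varphi$, $\partial_g\kappa$, $A(x)$, $I^{-1}$ and $\sigma=\dot\varphi\,(P[JJ'])^{1/2}$. For the last, note that $\zeta$ and the increments of $\xi$ are uncorrelated, so that $P[JJ']$ is uniformly positive definite on bounded sets.

We use two order symbols, both uniform over bounded subsets of $\Theta$. We write $X_n=\O_*(n^{-r})$ if every absolute moment of $n^rX_n$ is bounded. As is customary in random matrix theory, we write $X_n\prec n^{-r}$, or $X_n=\O_\prec(n^{-r})$, if $\mathbb{P}(|X_n|>n^{\varepsilon-r})=\O(n^{-j})$ for all $\varepsilon,j>0$. The first property implies the second. Conversely, if $X_n\prec n^{-r}$ and $X_n=\O_*(n)$, then $X_n=\O_*(n^{\varepsilon-r})$ for all $\varepsilon>0$, by the Cauchy--Schwarz inequality.
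\vskip 3mm

\noindent 3. ASYMPTOTIC REPRESENTATION OF THE REMAINDER

Let $U_nf$ be the average of $f$ over all $m$-tuples of distinct observations. For moderate $f$,
\begin{equation}\label{Vbound}
(P_n-P)^{\otimes m}f=\O_*(n^{-m/2}),\qquad\text{and}\quad U_nf=\O_*(n^{-m/2})\ \text{ if $f$ is canonical.}
\end{equation}
Indeed, both are averages of a canonical kernel, and in the expansion of an even moment only the terms in which every index occurs at least twice survive. Furthermore,
\begin{equation}\label{sup}
\sup_u\big|(P_n-P)[Z^{\otimes j}Y(u)\e^{\beta'Z}]\big|=\O_*(n^{-1/2}),\qquad j=0,1,\ldots,
\end{equation}
because for $s\ge2$ the $L_s$-norm of the supremum of the empirical process over a VC-subgraph class is at most a constant times the $L_s$-norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). We need two lemmas. The first identifies the quadratic term, and the second controls the terms of higher order.

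\begin{lemma}\label{quadratic}
We have $\hat R_n=P_n^{\otimes2}K+\O_\prec(n^{-3/2})$.
\end{lemma}
\begin{proof}
Let $\bar z_n(\gamma,u)=\partial\log\Phi_n(\gamma,u)/\partial\gamma$, and let $\Psi_n(\gamma)=P_n[\Delta Z]-\int\bar z_n(\gamma,u)\dd H_n(u)$ be the partial likelihood score. By \eqref{sup} and (B2), $1/\Phi_n$ and each $\gamma$-derivative of $\Phi_n$ are $\prec1$, uniformly in $u$ and $|\gamma-\beta|\le n^{-1/4}$. Together with \eqref{Vbound} and \eqref{sup}, this gives, uniformly over the same $\gamma$,
\begin{equation}\label{hessian}
\dot\Psi_n(\gamma)=-I+(n^{-1/2}+|\gamma-\beta|)\,\O_\prec(1).
\end{equation}
Next, $\Psi_n(\beta)=IP_n\zeta-\int(\bar z_n(\beta,\cdot)-\bar z)\dd P_nM$, where
\[
\bar z_n(\beta,\cdot)-\bar z=(P_n-P)[(Z-\bar z)Y\e^{\beta'Z}]/\Phi+\O_\prec(n^{-1})
\]
uniformly in time. The total variation of $P_nM$ is $\prec1$, so the integral is $\prec n^{-1}$ by \eqref{Vbound}. By concavity and \eqref{hessian}, there is a unique maximizer $\hb$ outside an event whose probability is smaller than any power of $n^{-1}$, and
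\begin{equation}\label{beta}
\hb-\beta=P_n\zeta+\O_\prec(n^{-1}).
\end{equation}

Put $\epsilon_n=(P_n-P)[Y\e^{\beta'Z}/\Phi+\bar z'\zeta]$. Then $1/\Phi_n(\hb,\cdot)=(1-\epsilon_n)/\Phi+\O_\prec(n^{-1})$ uniformly, and $\mathrm{d}P_n\chi=\mathrm{d}H_n/\Phi-(1+\epsilon_n)\dd\Lambda$. Therefore
\[
\mathrm{d}(\Lambda_n-\Lambda)=\mathrm{d}P_n\chi-\frac{\epsilon_n}{\Phi}\dd(H_n-H)+\O_\prec(n^{-1})\dd H_n .
\]
Let $f_n$ be a bounded nonrandom function, in which case we put $m=0$, or a coordinate of $(P_n-P)[Z^{\otimes j}v]$, in which case we put $m=1$. By \eqref{Vbound} and \eqref{sup},
\begin{equation}\label{Lambda}
\int f_n\dd(\Lambda_n-\Lambda)=\int f_n\dd P_n\chi+\O_\prec(n^{-1-m/2})\prec n^{-(1+m)/2}.
\end{equation}
In particular, the truncation in the definition of $\hat\kappa_n$ can be ignored.

Now fix a coordinate of $\varphi$. The equation $\Psi_n(\hb)=0$ and the definition of $\Lambda_n$ together say that $P_n\int g\dd N=\int P_n[gY\e^{\hb'Z}]\dd\Lambda_n$ for every $g\in\Theta$. Taking $g=k$ gives the identity
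\[
P_n\psi=\int P_nv\dd(\Lambda_n-\Lambda)+\int P_n\big[v\big(\e^{(\hb-\beta)'Z}-1\big)\big]\dd\Lambda_n .
\]
Expand the exponential to second order, and use \eqref{v}, \eqref{beta} and \eqref{Lambda}. Up to $\O_\prec(n^{-3/2})$, the right-hand side equals
\begin{multline*}
a'(\hb-\beta)+\int c\dd(\Lambda_n-\Lambda)+\int(P_n-P)v\dd P_n\chi\\
+(P_n\zeta)'\Big(\int(P_n-P)[Zv]\dd\Lambda+\int P[Zv]\dd P_n\chi+\tfrac12\int P[ZZ'v]\dd\Lambda\;P_n\zeta\Big).
\end{multline*}
By Taylor's formula, the first two terms add up to $\hat\kappa_n-\kappa-\frac12(P_nJ)'\ddot\varphi P_nJ+\O_\prec(n^{-3/2})$. Comparison with \eqref{K} finishes the proof.
\end{proof}

\begin{lemma}\label{allorders}
There are an integer $m$ and a moderate kernel $f$ such that $\hat\kappa_n=P_n^{\otimes m}f+\O_*(n^{-4})$.
\end{lemma}
\begin{proof}
Call a sequence of random variables or processes \emph{expandable} if, for every $r$, it equals $P_n^{\otimes m}f+\O_\prec(n^{-r})$, uniformly in time, for some $m$ and some moderate $f$. Such a sequence is $\prec1$. Hence sums and products of expandable sequences are expandable, and so are their integrals over $[0,x]$ with respect to $H_n$.

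Suppose that $\gamma_n$ is expandable and $\gamma_n-\beta\prec n^{-1/2}$. By Taylor's formula, $\Phi_n(\gamma_n,\cdot)$ and its gradient are expandable. So is $1/\Phi_n(\gamma_n,\cdot)$, by the geometric series in $\Phi_n(\gamma_n,\cdot)/\Phi-1\prec n^{-1/2}$. Thus $\Psi_n(\gamma_n)$ is expandable.

Define $\gamma_{n,0}=\beta$ and $\gamma_{n,j+1}=\gamma_{n,j}+I^{-1}\Psi_n(\gamma_{n,j})$. By induction, using \eqref{hessian} and $\Psi_n(\hb)=0$, each $\gamma_{n,j}$ is expandable and $\gamma_{n,j}-\hb\prec n^{-(j+1)/2}$. It follows that $\hb$ is expandable, then that $\Lambda_n(x_i)$ is, and, by Taylor's formula for $\varphi$, that $\hat\kappa_n$ is. Take $r=5$ and use $|\hat\kappa_n|\le n$.
\end{proof}

\begin{theorem}\label{upper}
Assume (B1) and (B2). Then
\[
n\hat R_n=b+W_n+\O_*(n^{-1/2}),\qquad nR_n^J=W_n+\O_*(n^{-1/2}).
\]
Uniformly on bounded subsets of $\Theta$, we have $\E_\theta\kappa_n^J=\kappa+\O(n^{-2})$ and
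\[
\E_\theta\big[(\kappa_n^J-\kappa)(\kappa_n^J-\kappa)'\big]=\frac{\Sigma}{n}+\frac{\Gamma}{n^2}+\O(n^{-3}).
\]
If the $j$th coordinate of $\kappa$ involves at most one of the $x_i$, then $\Gamma_{jj}>0$ wherever $\Sigma_{jj}>0$.
\end{theorem}
\begin{proof}
Group the terms of $P_n^{\otimes m}f$ in Lemma~\ref{allorders} according to which indices coincide. Each group is a $U$-statistic times a polynomial in $1/n$. Hoeffding's decomposition then gives
\begin{equation}\label{hoeffding}
\hat\kappa_n=\sum_{j=0}^m\sum_{l=0}^mn^{-l}U_nf_{jl}+\O_*(n^{-4}),
\end{equation}
where $f_{jl}$ is a moderate symmetric canonical kernel with $j$ arguments, and $f_{0l}$ is a constant. Terms with different $j$ are orthogonal, and $\E|U_nf_{jl}|^2=P^{\otimes j}|f_{jl}|^2/\binom nj$. On the other hand, Lemma~\ref{quadratic} shows that $\hat\kappa_n-\kappa-P_n\psi-b/n-U_nK$ is $o(n^{-1})$ in $L_2$. Hence $f_{00}=\kappa$, $f_{10}=\psi$, $f_{01}=b$ and $f_{20}=K$. Since $W_n=nU_nK$, the expansion of $\hat R_n$ follows from \eqref{Vbound}.

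As in Efron and Stein (1981), we apply the jackknife term by term. A $U$-statistic is the average of its leave-one-out versions, so the factor $n^{-l}$ in \eqref{hoeffding} is replaced by $n^{1-l}-(n-1)^{1-l}$. This is $1$ for $l=0$, zero for $l=1$, and $\O(n^{-2})$ otherwise. Thus
\[
\kappa_n^J=\kappa+P_n\psi+U_nK+\sum_{j\ge3}U_nf_{j0}+r_n+\O_*(n^{-5/2}),
\]
with nonrandom $r_n=\O(n^{-2})$. The statements on $\kappa_n^J$ follow from \eqref{Vbound} and orthogonality.

For the last statement we may take $d=1$. Let $f(Z)$ be bounded with mean zero. It is orthogonal to all scores, while $P[\zeta Sg]=g^{(1)}$ and $P[\chi(x)Sg]=\int_0^xg^{(2)}\dd\Lambda$. So \eqref{K} and \eqref{key} yield
\[
2\,\E\big[K(O_1,O_2)Sg(O_1)f(Z_2)\big]=-\E\Big[f(Z)\int g(u,Z)v(u)\dd\Lambda(u)\Big].
\]
If $\Gamma=0$, then $\int g(u,Z)\E[v(u)\mid Z]\dd\Lambda(u)$ is therefore almost surely constant for each $g$. Taking $g=\{u\le t\}$ with $t$ rational shows that $\E[v(u)\mid Z]=c(u)$ almost everywhere. Taking for $g$ a coordinate of $z$ then shows that $\int c\dd\Lambda=0$. As at most one $c_i$ is nonzero, we get $c=0$. Hence $\Sigma=\int P\big[k\,\E[v\mid Z]\big]\dd\Lambda=0$.
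\end{proof}
\vskip 3mm

\noindent 4. OPTIMALITY

The lower bounds are also prepared by two lemmas. The first constructs the prior. Let $k_1,\ldots,k_d$ be the directions \eqref{k} for the coordinates of $\kappa$, viewed as vector fields on $\Theta$. All balls are open.

\begin{lemma}\label{prior}
Let $V\subset\Theta$ be a ball and let $g_1,\ldots,g_m\in\Theta$. There is a probability measure $\Pi$ on a separable subset of $V$ such that, for each $g\in\{g_1,\ldots,g_m,k_1,\ldots,k_d\}$ and some $\ell_g\in L_2(\Pi)$,
\begin{equation}\label{ibp}
\int\partial_gF\dd\Pi=\int F\ell_g\dd\Pi\qquad\text{for all }F\in\mathcal S .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that the $g_l$ include the coordinate directions of $\beta$. If \eqref{ibp} holds for a field $g$ that is bounded on $V$, and $G\in\mathcal S$, then it holds for $Gg$, with $\ell_{Gg}=G\ell_g-\partial_gG$. By \eqref{k}, it is therefore enough to treat the constant fields $g_l$ and the fields $(0,\eta_\theta)$, where $\eta_\theta(u)$ is a coordinate of $\bar z(u)$ or equals $\{u\le x_i\}/\Phi(u)$.

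Choose $s_0>\sup_V|\beta|$ and define the strictly increasing, left-continuous function
\[
\mu(u)=1+u+\Lambda_0(u)+\E\big[\e^{s_0|Z|}\{C<u\}\big]+\sum_i\{u>x_i\}.
\]
Two facts follow from \eqref{Phi}. First, there is a constant $L$ such that
\begin{equation}\label{lip}
|\eta_\theta(0)|\le L,\qquad|\eta_\theta(u)-\eta_\theta(t)|\le L|\mu(u)-\mu(t)|\qquad\text{for all }\theta\in V.
\end{equation}
Second, $\eta_\theta(u)$ and $\eta_\theta(u+)$ depend on $\theta$ only through $\beta$ and $\Lambda(u)$.

Let $\theta_*$ and $\rho$ be the center and radius of $V$, and let $B$ be a Brownian motion on $[0,m+\mu(\tau)]$. Put
\begin{equation}\label{vartheta}
\vartheta=\vartheta(B)=\theta_*+\sum_{l=1}^m\big(B(l)-B(l-1)\big)g_l+\big(0,\,B(m+\mu(\cdot))-B(m)\big).
\end{equation}
This is a continuous affine function of the path $B$, and it lies in $V$ with positive probability. Let $\omega(\theta)=\max(\rho-\|\theta-\theta_*\|,0)$, and let $\Pi$ have density proportional to $\omega^2$ with respect to the law of $\vartheta$.

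We claim that for each of our fields $g$ there is a bounded progressively measurable process $\dot U$, with integral $U$, such that
\begin{equation}\label{shift}
\vartheta(B+sU)=\vartheta+s\,g(\vartheta)\quad\text{for all $s$, on the event }\vartheta\in V.
\end{equation}
For $g_l$, take the indicator of $(l-1,l]$. For $(0,\eta_\theta)$, define a continuous process $U^0$ by $U^0=0$ on $[0,m]$ and
\[
U^0(m+\mu(u))=\eta_\vartheta(u),\qquad U^0(m+\mu(u+))=\eta_\vartheta(u+),
\]
with linear interpolation on $[m,m+1]$ and across the jumps of $\mu$. Under \eqref{vartheta}, $\beta$ is known at time $m$ and $\Lambda(u)$ is known at time $m+\mu(u)$. By the second fact, $U^0$ is adapted. By \eqref{lip}, it is $L$-Lipschitz when $\vartheta\in V$. So \eqref{shift} holds if $\dot U(t)$ is $\limsup_{j}j(U^0(t)-U^0(t-1/j))$, truncated to $[-L,L]$.

By Girsanov's theorem,
\[
\E\Big[(\omega^2F)\big(\vartheta(B+sU)\big)\exp\Big(-s\int\dot U\dd B-\frac{s^2}2\int\dot U^2\dd t\Big)\Big]
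\]
does not depend on $s$, where the integrals are over $[0,m+\mu(\tau)]$. The function $\omega^2F$ is bounded and Lipschitz, and its directional derivatives vanish outside $V$. Since a norm is convex, $\omega$ has a bounded one-sided derivative $\omega'$ along $g$ on $V$. Differentiating at $s=0$ from the right, by dominated convergence, we obtain
\[
\E[\omega^2\partial_gF]=\E\Big[\omega^2F\Big(\int\dot U\dd B-\frac{2\omega'}{\omega}\Big)\{\vartheta\in V\}\Big].
\]
Let $\ell_g(\vartheta)$ be the conditional expectation, given $\vartheta$, of the expression in parentheses. Then \eqref{ibp} holds, and $\E[\omega^2\ell_g^2\{\vartheta\in V\}]<\infty$.
\end{proof}

From now on, $\kappa_n^*$ stands for either $\hat\kappa_n$ or $\kappa_n^J$, $R_n^*$ is its remainder, and $Q_n=\sqrt n(\kappa_n^*-\kappa)$. A \emph{loss} is an even, infinitely differentiable function $w$ on $\R^d$ with $w(0)=0$, whose derivatives have polynomial growth and whose Hessian has all eigenvalues at least $4c_w$, for some $c_w>0$. Every positive definite quadratic form is a loss. Given a prior $\Pi$, we write $\post$ for the posterior expectation and $\|\cdot\|_\Pi$ for the $L_2$-norm under the joint law of $\theta$ and the sample.

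\begin{lemma}\label{posterior}
For every ball $V\subset\Theta$, loss $w$ and $\varepsilon>0$, there are a prior $\Pi$ on $V$ and a function $G\in L_2(\Pi)^d$ such that
\begin{align}
\limsup_{n\to\infty}\|\post W_n\|_\Pi&\le\varepsilon,\label{postW}\\
\limsup_{n\to\infty}\big\|\post\big[\sqrt n\,\nabla w(Q_n)-G(\theta)\big]\big\|_\Pi&\le\varepsilon.\label{postw}
\end{align}
\end{lemma}
\begin{proof}
We first choose the prior. Fix $\varepsilon'>0$. At the center of $V$, by \eqref{key}, each coordinate of $K^\circ$ lies in the Hilbert tensor product of the closed span of the scores and the space of centered functions. Hence its distance in $L_2(P^{\otimes2})$ from some finite sum of kernels
\[
Sg(O_1)\,(f(O_2)-Pf),\qquad g\in\Theta,\quad f\text{ bounded},
\]
is less than $\varepsilon'$. By continuity this remains true, with the same $g$ and $f$, for all $\theta$ in a smaller ball. Let $\Pi$ be given by Lemma~\ref{prior} for that ball and these directions $g$. Put
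\[
W_n(g,f)=\frac1n\sum_{i\ne j}Sg(O_i)(f(O_j)-Pf).
\]
For a moderate canonical kernel $\phi$, the fourth moment of $n^{-1}\sum_{i\ne j}\phi(O_i,O_j)$ is at most an absolute constant times $(P^{\otimes2}\phi^2)^2$, plus $\O(n^{-1})$. Indeed, each nonzero term with four distinct indices is at most $(P^{\otimes2}\phi^2)^2$, by the Cauchy--Schwarz inequality, and there are $\O(n^3)$ other nonzero terms. So, uniformly on the smaller ball, each coordinate of $W_n$ satisfies
\begin{equation}\label{approx}
\Big(\E_\theta\Big|W_{nj}-\sum W_n(g,f)\Big|^4\Big)^{1/4}\le c_0\varepsilon'+o(1),
\end{equation}
where $c_0$ is absolute and the sum is over the pairs chosen for that coordinate.

Let $F_n$ be a function of $\theta$ and the sample that belongs to $\mathcal S$ for each fixed sample. Applying \eqref{ibp} to $F_n\prod_ip_\theta(O_i)$ gives
\begin{equation}\label{stein}
\post\big[nF_nP_nSg+\partial_gF_n-F_n\ell_g\big]=0 .
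\end{equation}
Let $\mathcal F$ be the class of functions $F(\theta,y)=\phi(G_1(\theta),\ldots,G_r(\theta),y)$, $y\in\R^d$, where $G_i\in\mathcal S$ and $\phi$ is infinitely differentiable with derivatives of polynomial growth. Gradients and parity refer to $y$, and we abbreviate $F(\theta,Q_n)$ to $F(Q_n)$. By Theorem~\ref{upper}, $F(Q_n)$ and $nR_n^*$ are $\O_*(1)$. The product of an $\O_*(1)$ variable and a function in $L_2(\Pi)$ is bounded in $\|\cdot\|_\Pi$. We write $X_n\approx X_n'$ if $\|\post[X_n-X_n']\|_\Pi\to0$.

For one of the chosen pairs $(g,f)$, let $\alpha_n=\sqrt n(P_n-P)f$. Then $\partial_g\alpha_n=-\sqrt nP[fSg]$, $\partial_gQ_n=-\sqrt n\,\partial_g\kappa$, and
\[
W_n(g,f)=\sqrt n\,\alpha_nP_nSg-P[fSg]+\O_*(n^{-1/2}).
\]
Hence \eqref{stein}, with $F_n=n^{-1/2}F(Q_n)\alpha_n$ and $F\in\mathcal F$, gives
\begin{equation}\label{FW}
F(Q_n)W_n(g,f)\approx(\partial_g\kappa)'\nabla F(Q_n)\,\alpha_n .
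\end{equation}
For $F=1$ the right-hand side vanishes. Together with \eqref{approx}, this proves \eqref{postW} for small $\varepsilon'$. Note that only constant directions have been used so far.

For \eqref{postw} we use the solution of Stein's equation due to Barbour (1990) and G\"otze (1991). With $\mathcal N$ standard normal in $\R^{p+q}$, let
\[
\bar F(\theta)=\E F(\theta,\sigma\mathcal N),\qquad F^\sharp(\theta,y)=\int_0^1\E\,\nabla F\big(\theta,sy+\sqrt{1-s^2}\,\sigma\mathcal N\big)\dd s .
\]
The coordinates of $F^\sharp$ are in $\mathcal F$. If $F$ is odd, then $\bar F=0$ and $F^\sharp$ is even. Differentiating $\E F(\theta,sy+\sqrt{1-s^2}\sigma\mathcal N)$ in $s$, and using $\sigma\sigma'=\Sigma$, shows that $F-\bar F=y'F^\sharp-\tr(\Sigma\nabla F^\sharp)$.

Let $\alpha$ be either $\alpha_n$ or an element of $\mathcal S$. Apply \eqref{stein} with $g=k_j$ and $F_n=F_j^\sharp(Q_n)\alpha$, and sum over $j$. By \eqref{v}, $nP_nSk_j=\sqrt nQ_{nj}-nR_{nj}^*$, and $\partial_{k_j}\kappa$ is the $j$th column of $\Sigma$. We obtain
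\begin{equation}\label{master}
\post\big[\sqrt n(F(Q_n)-\bar F)\alpha\big]
=\sum_{j=1}^d\post\Big[\big(F_j^\sharp(Q_n)(nR_{nj}^*+\ell_{k_j})-\dot F_j^\sharp(Q_n)\big)\alpha-F_j^\sharp(Q_n)\partial_{k_j}\alpha\Big].
\end{equation}
Here $\dot F_j^\sharp$ is the derivative of $F_j^\sharp$ along $k_j$ for fixed $y$. By the chain rule, it is a finite sum of elements of $\mathcal F$ multiplied by bounded functions of $\theta$. Call $X_n$ \emph{reducible} if $X_n\approx G(\theta)$ for some $G\in L_2(\Pi)$. We use \eqref{master} three times.

(i) Take $\alpha\in\mathcal S$ and divide by $\sqrt n$. This gives $F(Q_n)\alpha\approx\bar F\alpha$. The class $\mathcal S$ contains the sines and cosines of continuous linear functionals, so it is dense in $L_2(\Pi)$. Since $F(Q_n)=\O_*(1)$, it follows that $F(Q_n)\alpha$ is reducible for all $F\in\mathcal F$ and all $\alpha\in L_2(\Pi)$.

(ii) Take $\alpha=\alpha_n$ and $F$ odd, and divide by $\sqrt n$. This gives $F(Q_n)\alpha_n\approx\sum_jF_j^\sharp(Q_n)P[f\psi_j]$, which is reducible by (i). If $F\in\mathcal F$ is even, then $(\partial_g\kappa)'\nabla F$ is an odd element of $\mathcal F$. So, by \eqref{FW}, $F(Q_n)W_n(g,f)$ is reducible for every even $F\in\mathcal F$.

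(iii) Take $\alpha=1$ and let $F$ be a coordinate of $\nabla w$, which is odd. By Theorem~\ref{upper} and (i), the difference $\sqrt nF(Q_n)-\sum_jF_j^\sharp(Q_n)W_{nj}$ is reducible. Since $F_j^\sharp$ is even, the sum becomes reducible, by (ii), when each $W_{nj}$ is replaced by its approximation in \eqref{approx}. By H\"older's inequality, this replacement changes the sum by at most $c_0'\varepsilon'+o(1)$ in $\|\cdot\|_\Pi$. The constant $c_0'$ is determined by the fourth moments of $F^\sharp(Q_n)$ over $V$, and does not depend on $\varepsilon'$. This proves \eqref{postw} for small $\varepsilon'$.
\end{proof}

Our first lower bound says that the remainder cannot be reduced. It requires nothing of the competing estimator. Recall that a set is meagre if it is a countable union of nowhere dense sets. By Baire's theorem, its complement in $\Theta$ is dense.

\begin{theorem}\label{remainder}
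Assume (B1) and (B2), and let $\tilde\kappa_n$ be any sequence of estimators, with remainder $\tilde R_n$. Then, for all $\theta$ outside a meagre subset of $\Theta$,
\begin{equation}\label{lower}
\lim_{L\to\infty}\limsup_{n\to\infty}\E_\theta\min\big(|n\tilde R_n|^2,L\big)\ge\tr\Gamma(\theta).
\end{equation}
For $\kappa_n^J$, equality holds at every $\theta$. In particular, no estimator of $\Lambda(x)$, where $\Lambda_0(x)>0$, or of a coordinate of $\beta$ has remainder $o_p(n^{-1})$ at all points of a nonempty open set.
\end{theorem}
\begin{proof}
Let $D_n$ be the projection of the statistic $n(\tilde\kappa_n-\kappa_n^J)$ onto the closed ball of radius $L$ around the origin in $\R^d$. The projection is a contraction, and it fixes $-nR_n^J$ when $|nR_n^J|\le L$. Hence
\[
|D_n+nR_n^J|^2\le\min\big(|n\tilde R_n|^2,4L^2\big)+4|nR_n^J|^2\{|nR_n^J|>L\}.
\]
Fix a ball $V_0$. By Theorem~\ref{upper}, the last term has expectation at most $c_0/L^2$ on $V_0$, for some $c_0>0$. For a ball $V\subset V_0$, take $\Pi$ from Lemma~\ref{posterior}. As $D_n$ depends only on the sample, Theorem~\ref{upper} and \eqref{postW} give
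\[
\|D_n+nR_n^J\|_\Pi^2\ge\|D_n\|_\Pi^2-2\varepsilon\|D_n\|_\Pi+\int\tr\Gamma\dd\Pi-o(1)\ge\int\tr\Gamma\dd\Pi-\varepsilon^2-o(1).
\]
Since $\varepsilon$ is arbitrary, the functions $e_{n,L}(\theta)=\E_\theta\min(|n\tilde R_n|^2,4L^2)-\tr\Gamma(\theta)$ satisfy
\[
\liminf_{n\to\infty}\sup_{V}e_{n,L}\ge-c_0/L^2\qquad\text{for every ball }V\subset V_0.
\]
They are continuous, so for all positive integers $j$ and $L$ the set $\bigcup_{n\ge j}\{\theta\in V_0:e_{n,L}(\theta)>-2c_0/L^2\}$ is open and dense in $V_0$. On the intersection of these sets \eqref{lower} holds, and countably many balls $V_0$ cover $\Theta$. The remaining statements follow from Theorem~\ref{upper}.
\end{proof}

Our main result compares risks. For an estimator $\tilde\kappa_n$ and a loss $w$, let
\begin{align*}
\mathcal E_n(\theta)&=n\Big(\E_\theta w\big(\sqrt n(\tilde\kappa_n-\kappa)\big)-\E_\theta w\big(\sqrt n(\kappa_n^*-\kappa)\big)\Big),\\
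d_n(\theta)&=\E_\theta\min\big(n^2|\tilde\kappa_n-\kappa_n^*|^2,1\big).
\end{align*}
For $w(y)=|y|^2$, the quantity $\mathcal E_n$ is $n^2$ times the difference of the mean squared errors.

\begin{theorem}\label{main}
Assume (B1) and (B2). Let $\kappa_n^*$ be $\hat\kappa_n$ or $\kappa_n^J$, let $V\subset\Theta$ be a ball, and let $\tilde\kappa_n$ be any sequence of estimators such that
\begin{equation}\label{bias}
\E_\theta\tilde\kappa_n=\E_\theta\kappa_n^*+o(n^{-1})\qquad\text{for each }\theta\in V.
\end{equation}
Then, for every loss $w$ and all $\theta\in V$ outside a meagre set,
\begin{equation}\label{generic}
\limsup_{n\to\infty}\big(\mathcal E_n(\theta)-c_wd_n(\theta)\big)\ge0 .
\end{equation}
If \eqref{bias} holds uniformly on $V$, then also
\begin{equation}\label{minimax}
\liminf_{n\to\infty}\sup_{\theta\in V}\big(\mathcal E_n(\theta)-c_wd_n(\theta)\big)\ge0 .
\end{equation}
\end{theorem}
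\begin{proof}
Put $D_n=n(\tilde\kappa_n-\kappa_n^*)$. The bound on the Hessian of $w$ gives $w(y)\ge2c_w|y|^2$ and
\[
n\big(w(Q_n+n^{-1/2}D_n)-w(Q_n)\big)\ge\sqrt n\,\nabla w(Q_n)'D_n+2c_w|D_n|^2 .
\]
Take $\Pi$ and $G$ from Lemma~\ref{posterior}, for any ball $V'\subset V$. If $\|D_n\|_\Pi<\infty$, then conditioning on the sample and using \eqref{postw} yields, for large $n$,
\[
\int\mathcal E_n\dd\Pi\ge\int G'\,\E_\theta D_n\dd\Pi-2\varepsilon\|D_n\|_\Pi+2c_w\|D_n\|_\Pi^2 .
\]
Since $\int d_n\dd\Pi\le\|D_n\|_\Pi^2$, we conclude that
\begin{equation}\label{bayes}
\int(\mathcal E_n-c_wd_n)\dd\Pi\ge-\frac{\varepsilon^2}{c_w}-\int|G|\,|\E_\theta D_n|\dd\Pi .
\end{equation}
If $\|D_n\|_\Pi=\infty$, the left-hand side is $+\infty$. When \eqref{bias} holds uniformly, the last integral tends to zero, and \eqref{minimax} follows.

The set of $\theta\in V$ where \eqref{generic} fails is contained in the union over $j$ of
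\[
V_j=\big\{\theta\in V:\ \mathcal E_n-c_wd_n\le-1/j\ \text{ and }\ |\E_\theta D_n|\le1\ \text{ for all }n\ge j\big\}.
\]
Suppose that some $V_j$ is dense in a ball $V'\subset V$, and let $n\ge j$. The risk of $\tilde\kappa_n$ is lower semicontinuous, by Fatou's lemma, while $d_n$ and the risk of the bounded statistic $\kappa_n^*$ are continuous. So $\mathcal E_n-c_wd_n\le-1/j$ on all of $V'$. In particular, $\E_\theta|D_n|^2$ is bounded on $V'$ for this $n$. Since $P_\theta^{\otimes n}$ is continuous in total variation, $\E_\theta D_n$ is then continuous on $V'$, and so $|\E_\theta D_n|\le1$ there. By \eqref{bias} and dominated convergence, the last integral in \eqref{bayes} tends to zero. This is a contradiction when $\varepsilon^2<c_w/j$. Hence every $V_j$ is nowhere dense.
\end{proof}

For $\kappa_n^*=\kappa_n^J$, condition \eqref{bias} says that $\tilde\kappa_n$ has bias $o(n^{-1})$. For real $\kappa$, Theorems~\ref{upper} and~\ref{main} then give
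\[
\limsup_{n\to\infty}n^2\Big(\E_\theta(\tilde\kappa_n-\kappa)^2-\frac{\Sigma(\theta)}{n}\Big)\ge\Gamma(\theta)
\]
outside a meagre set. Some exceptional set is unavoidable, as is shown by Hodges' estimator, which replaces $\kappa_n^J$ by a fixed value whenever it is within $n^{-1/4}$ of that value. If, however, the mean squared error matrix of $\tilde\kappa_n$ is $\Sigma/n+\tilde\Gamma/n^2+o(n^{-2})$ with continuous $\tilde\Gamma$, then applying the bound to linear combinations shows that $\tilde\Gamma-\Gamma$ is positive semidefinite at every $\theta\in V$. The term $c_wd_n$ shows that an estimator satisfying \eqref{bias} is strictly worse, outside a meagre set, wherever $\liminf_n d_n>0$.

So far the baseline hazard has not been assumed to be smooth. For an integer $r\ge0$, let $\Theta_r=\R^p\times C^r[0,\tau]$, with its usual norm.

\begin{theorem}\label{smooth}
Assume (B1), (B2) and $\lambda_0\in C^r[0,\tau]$. Then Theorem~\ref{remainder} holds with $\Theta_r$ in place of $\Theta$. If $C$ is independent of $Z$ and $\kappa$ is a function of $\beta$ alone, then so does Theorem~\ref{main}.
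\end{theorem}
\begin{proof}
Bounded subsets of $\Theta_r$ are bounded in $\Theta$, so Theorem~\ref{upper} applies. The scores $Sg$ with $g\in\Theta_r$ are dense in $L_2(P)$ among all scores, so the directions in the proof of Lemma~\ref{posterior} can be taken from $\Theta_r$. It remains to prove Lemma~\ref{prior} in $\Theta_r$. Replace the last term of \eqref{vartheta} by $(0,\tilde h)$, where the derivatives of $\tilde h$ satisfy
\[
\tilde h^{(j)}(0)=B(m+j+1)-B(m+j)\quad(j<r),\qquad \tilde h^{(r)}(u)=B(m+r+1+u)-B(m+r).
\]
The constant fields are treated as before. This suffices for \eqref{postW}, and hence for Theorem~\ref{remainder}.

Under the additional conditions, $c=0$ in \eqref{k}, so the only other fields needed are $(0,\eta_\theta)$ with $\eta_\theta$ a coordinate of $\bar z$. The censoring distribution cancels from $\bar z$, by \eqref{Phi}, and $\eta_\theta(u)$ is an infinitely differentiable function of $(\beta,\Lambda(u))$. Thus $\eta_\theta$ is bounded in $C^{r+1}[0,\tau]$ for $\theta\in V$, and $\eta_\theta^{(j)}(u)$ depends on $\theta$ only through $\beta$, $\Lambda(u)$ and $h(u),\ldots,h^{(j-1)}(u)$. Let $\dot U=0$ on $[0,m]$, let $\dot U=\eta_\vartheta^{(j)}(0)$ on $(m+j,m+j+1]$ for $j\le r$, and let $\dot U(m+r+1+u)=\eta_\vartheta^{(r+1)}(u)$. This process is adapted, and after truncation at a large constant it satisfies \eqref{shift}. The rest of the proof is unchanged.
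\end{proof}

The second part of Theorem~\ref{smooth} does not extend to $\Lambda(x)$. Suppose that $r\ge1$, $0<x<\tau$, $\lambda(x)>0$ and $\mathbb{P}(C=x)=0$, and average the jackknifed Breslow estimators at $x\pm t_n$, where $t_n=n^{-2/3}$. The error bounds of Section 3 are uniform in the points $x_i$. So this average has bias $\O(n^{-4/3})$, while its variance is lower than that of $\kappa_n^J$ by $(1+o(1))t_n\lambda(x)/(2n\Phi(x))$. This is the effect found by Reiss (1981) for the empirical distribution function. Under independent censoring, smoothness therefore helps at second order in estimating the baseline, but not in estimating the regression parameter.

In the special case of two balanced groups with equal hazards, the bound has a simple form. Let $Z=\pm1$ with equal probabilities, independently of $C$, let $\kappa=\beta$, and consider a parameter with $\beta=0$. With $\pi=\mathbb{P}(\Delta=1)$ we have $I=\pi$, $\bar z=0$ and $v=ZY/\pi$, and \eqref{K} gives
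\[
K(O_1,O_2)=-\frac{Z_2G_{12}+Z_1G_{21}}{2\pi},\qquad G_{12}=\int\frac{Y_2}{\Phi}\dd M_1+\frac{\Delta_1-\pi}{\pi}M_2(\tau).
\]
The two terms of $G_{12}$ have variances $\Lambda(\tau)$ and $1-\pi$. Since $P[Y(u)M(\tau)]=-\Phi(u)\Lambda(u)$, twice their covariance is $\E[\Lambda(T)^2-2\Lambda(T)\mid\Delta=1]$. Hence
\[
\frac\Sigma n+\frac\Gamma{n^2}=\frac1{n\pi-\nu}+\O(n^{-3}),\qquad \nu=\Lambda(\tau)-\pi+\E\big[(1-\Lambda(T))^2\mid\Delta=1\big].
\]
Thus the remainder costs $\nu$ of the $n\pi$ expected events. If all censoring occurs at $\tau$, then $\nu=\Lambda(\tau)+\e^{-\Lambda(\tau)}-\Lambda(\tau)^2/(\e^{\Lambda(\tau)}-1)$. This is about $0.71$ when half of the subjects fail, and about $1.81$ when nine out of ten do.
\vskip 3mm

\noindent REFERENCES
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Akahira, M. (1983). Asymptotic deficiency of the jackknife estimator. {\it Austral. J. Statist.} 25:123--129.

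Barbour, A.~D. (1990). Stein's method for diffusion approximations. {\it Probab. Th. Rel. Fields} 84:297--322.

Begun, J.~M., Hall, W.~J., Huang, W.-M., Wellner, J.~A. (1983). Information and asymptotic efficiency in parametric--nonparametric models. {\it Ann. Statist.} 11:432--452.

Bickel, P.~J., G\"otze, F., van Zwet, W.~R. (1985). A simple analysis of third-order efficiency of estimates. In: {\it Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol.~II. Belmont: Wadsworth.

Bismut, J.-M. (1981). Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions. {\it Z. Wahrsch. Verw. Gebiete} 56:469--505.

Bogachev, V.~I. (2010). {\it Differentiable Measures and the Malliavin Calculus}. Providence: American Mathematical Society.

Cox, D.~R. (1972). Regression models and life-tables (with discussion). {\it J. Roy. Statist. Soc. Ser. B} 34:187--220.

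Dalalyan, A.~S., Golubev, G.~K., Tsybakov, A.~B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. {\it Ann. Statist.} 34:169--201.

Durot, C., Musta, E. (2019). Results on standard estimators in the Cox model. arXiv:1908.07456.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). {\it Ann. Statist.} 3:1189--1242.

Efron, B. (1977). The efficiency of Cox's likelihood function for censored data. {\it J. Amer. Statist. Assoc.} 72:557--565.

Efron, B., Stein, C. (1981). The jackknife estimate of variance. {\it Ann. Statist.} 9:586--596.

Ghosh, J.~K., Subramanyam, K. (1974). Second order efficiency of maximum likelihood estimators. {\it Sankhy\=a Ser. A} 36:325--358.

Gill, R.~D., Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} 1:59--79.

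G\"otze, F. (1991). On the rate of convergence in the multivariate CLT. {\it Ann. Probab.} 19:724--739.

Gu, M. (1992). On the Edgeworth expansion and bootstrap approximation for the Cox regression model under random censorship. {\it Canad. J. Statist.} 20:399--414.

Hahn, J., Hughes, D.~W., Kuersteiner, G., Newey, W.~K. (2024). Efficient bias correction for cross-section and panel data. arXiv:2207.09943.

Lopuha\"a, H.~P., Nane, G.~F. (2013). An asymptotic linear representation for the Breslow estimator. {\it Comm. Statist. Theory Methods} 42:1314--1324. arXiv:1505.02570.

Newey, W.~K., Smith, R.~J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. {\it Econometrica} 72:219--255.

Oakes, D. (1977). The asymptotic information in censored survival data. {\it Biometrika} 64:441--448.

Pfanzagl, J., Wefelmeyer, W. (1978). A third-order optimum property of the maximum likelihood estimator. {\it J. Multivariate Anal.} 8:1--29.

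Pierce, D.~A., Bellio, R. (2015). Beyond first-order asymptotics for Cox regression. {\it Bernoulli} 21:401--419.

Rao, C.~R. (1961). Asymptotic efficiency and limiting information. {\it Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1:531--545.

Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. {\it Scand. J. Statist.} 8:116--119.

Tsiatis, A. (1981). A large sample study of Cox's regression model. {\it Ann. Statist.} 9:93--108.

van der Vaart, A.~W., Wellner, J.~A. (1996). {\it Weak Convergence and Empirical Processes}. New York: Springer.

\endgroup
\end{document}
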